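# Computational-Statistical Tradeoffs in Detecting High-Temperature Ising Structures from Oracle Queries and Compressed Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Wang and Lu (2020) showed that polynomially many queries to an adversarial statistical oracle cannot detect a small $s$-vertex graph hidden in a zero-field ferromagnetic Ising model when the coupling satisfies $\theta\lesssim n^{-1/2}\wedge s^{-1}$. We extend this bound to algorithms that also make one adaptive pass over the $n$ actual samples, keep arbitrary functions of them, and compute without limit. The hidden graph is arbitrary and may occupy any $s\le d^{1/2-\epsilon}$ of the $d$ vertices, and we assume $\theta\lesssim 1/s$.

Let $\mathcal R$ be the largest edge-to-vertex ratio of a subgraph. For any fixed $\delta>0$, keeping $d^{1-\delta}/\mathcal R$ bits per sample does not allow detection below order $\sqrt{\log d/n}$. With $pd$ bits per sample, the threshold has order exactly $\sqrt{\log d/(np\mathcal R)}$, provided that $p\mathcal R\ge\log^7d$ and $np\mathcal R\ge s^2\log^3d$. With $p^2d^2$ bits of memory, a different graph density $\mathcal D_p$ replaces $p\mathcal R$. This last result assumes $n\ge ds^3$ and $\mathcal D_p\ge\log^7d$, and it is tight up to constants in $\theta$ and a factor $\log n$ in memory.

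## 1. Introduction

A basic question about a graphical model is whether its graph is empty or contains a given structure. For a clique of size $s$ in a high-temperature Ising model, exhaustive search succeeds at coupling $\sqrt{\log d/(ns)}$ (Cao et al., 2022), while thresholding pairwise correlations needs $\sqrt{\log d/n}$.

Jin et al. (2020, Theorem 3.1) explained this gap in the oracle computational model. Their lower bound depends on the vertex overlap ratio of the family of alternatives. For the copies of a graph on $s\le d^{1/2-\epsilon}$ vertices, it says that some valid oracle defeats any given polynomial-query algorithm when $\theta\le\kappa n^{-1/2}\wedge(4s)^{-1}$, for a constant $\kappa$.

That oracle answers with null expectations whenever it can, so the algorithm sees no data. The theorem therefore does not apply to an algorithm that records even the true values of a few hundred coordinates of each sample. We ask how much real data it takes to break the barrier, and how the threshold moves afterwards.

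**Contributions.** All our lower bounds concern one pass over the samples, an arbitrary graph on $s\le d^{1/2-\epsilon}$ vertices, and $\theta\lesssim1/s$.

1. The barrier holds up to order $\sqrt{\log d/n}$ even when polynomially many oracle queries are interleaved with $d^{1-\delta}/\mathcal R$ adaptively chosen bits of every sample (Theorem 3.1(a)).
2. For larger budgets we find the threshold up to constants, under the side conditions of Corollary 3.4. The number of bits needed is of order $d\log d/(\mathcal R\theta^2)$. This is the raw size of the smallest dataset on which detection is possible, so in this regime extra samples and adaptive compression save only a constant factor.
3. For $n\ge ds^3$, under the conditions of the same corollary, we find the threshold under a memory constraint, up to a factor $\log n$ in memory. Bits and memory are governed by different graph parameters.

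The main difficulty is that real data can move the posterior of the hidden location far from the prior, and later queries can exploit this. We show that, after a small part is discarded, the posterior stays *spread*: no placement of any subset of the vertices gains much probability. Vertex overlaps then remain rare, which is what the oracle argument needs.

**Related work.** The oracle model descends from statistical queries (Kearns, 1998; Feldman et al., 2017). Fan et al. (2018) applied it to mixtures and Lu et al. (2018) to Gaussian graphical models. Cao et al. (2022) showed that arboricity governs the unconstrained Ising problem at high temperature, and they also gave an oracle lower bound. Oracle bounds transfer by simulation to algorithms that extract few bits per sample (Feldman et al., 2017; Steinhardt et al., 2016), with a loss that grows with the number of bits.

Communication and memory bounds are known for sparse means (Shamir, 2014; Braverman et al., 2016; Acharya et al., 2022) and for one correlated pair (Dagan and Shamir, 2018). Rashtchian et al. (2021) treat planted cliques, and arXiv:2612.42591 includes one-pass bounds for sparse non-Gaussian component analysis.

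The closest work is Garg et al. (2026), whose bounds allow several passes and are nearly tight at logarithmic memory. For $s$-sparse PCA with a constant spike, they show that memory times samples is at least of order $d^{0.99}/s$ in one pass. The Ising analogue is a clique with $\theta\asymp1/s$, where Theorem 3.1(a) gives $d^{1-\delta}s$ for $n\ll s^2\log d$. We know of no earlier bound of this kind for general hidden graphs.

We borrow several ideas:

- Spread measures come from the study of thresholds (Frankston et al., 2021).
- Truncating a computation to keep its posterior flat appears in Raz (2017).
- Trace bounds for compressed likelihoods appear in Han et al. (2018).
- We pass from memory to messages by batching, as in Dagan and Shamir (2018).
- Our tests combine the scan of Cao et al. (2022) with vertex subsampling, as in Rácz and Schiffer (2020).

**Notation.** We write $[d]=\{1,\dots,d\}$ and $x_S=\prod_{a\in S}x_a$. The positive constants $c,C$ depend only on the fixed exponents in the statement at hand. The dimension $d$ is sufficiently large, and $o(1)$ tends to zero as $d\to\infty$, uniformly in the graph and the remaining parameters.

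## 2. Background

### 2.1. Structure Detection

Let $H$ be a graph on $[s]$ with nonempty edge set $E$. Each injection $\pi:[s]\to[d]$ defines the Ising model
$$\mathbb P_\pi(x)\propto\exp\Big(\theta\sum_{uv\in E}x_{\pi u}x_{\pi v}\Big),\qquad x\in\{\pm1\}^d,\quad\theta>0 .$$
We test the uniform law $\mathbb P_0$ against the family $\{\mathbb P_\pi\}$.

Let $e(U)$ count the edges inside $U$, and let $e(V_1,V_2)$ count the ordered adjacent pairs in $V_1\times V_2$. For $0<p\le1$ define
$$\mathcal R=\max_{U}\frac{e(U)}{|U|},\qquad \mathcal D_p=\max_{V_1,V_2}\frac{e(V_1,V_2)}{|V_1|+|V_2|+\sqrt{|V_1||V_2|}/p},$$
where the maxima run over nonempty vertex sets. The density $\mathcal R$ is within a constant factor of the arboricity. If $\mathbf G$ is the adjacency matrix of $H$, then
$$\tfrac23p\mathcal R\le\mathcal D_p\le 2\mathcal R\wedge p\|\mathbf G\|_{\rm op}.\tag{1}$$
The left side follows by taking $V_1=V_2$. The right side follows from $e(V_1,V_2)\le2e(V_1\cup V_2)$ and $e(V_1,V_2)\le\|\mathbf G\|_{\rm op}\sqrt{|V_1||V_2|}$.

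### 2.2. Oracle Model with Access to Samples

**Definition 2.1.** An algorithm may interleave the following two operations, using its own randomness and everything it has received.

- *Oracle queries.* At most $T$ times, where $T\ge1$, it submits a function $f:\{\pm1\}^d\to\mathbb R$. It receives a number that differs from the true mean of $f$ by at most
$$\tau_f=\max\bigg\{\frac{2\|f\|_\infty}{3n'},\sqrt{\frac{2\operatorname{Var}f}{n'}}\bigg\},\qquad n'=\frac n{\log(T/\xi)} .$$
Here $0<\xi\le1/e$, and the variance is taken under the true law.
- *Sample messages.* The $n$ independent samples arrive in batches of $b$. Before batch $Z_t$ arrives, the algorithm chooses a length $B_t\ge0$ and any map $h_t$ into $\{0,1\}^{B_t}$. It receives $Y_t=h_t(Z_t)$.

It then outputs $\psi\in\{0,1\}$. Its *risk* is the supremum over valid oracles of $\mathbb P_0(\psi=1)+\max_\pi\mathbb P_\pi(\psi=0)$.

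Without messages this is the model of Jin et al. (2020), with two differences. They use the size of the query space in place of $T$, and they let the oracle fail with probability $2\xi$. Our adversary never fails and answers repeated queries identically, so our lower bounds also hold under their conventions.

We consider two budgets.

- An algorithm *keeps a fraction $p$ of the bits* if $b=1$ and $\sum_tB_t\le pnd$ on every run.
- An algorithm *has memory $M$* if it reads the samples once, carries an $M$-bit state between them, and queries the oracle only before and after the pass. Randomness and oracle answers are stored for free. Recording the state after every $d$ samples turns it into an instance of Definition 2.1 with $b=d$ and $B_t=M$. The last batch is padded with unused samples.

## 3. Main Results

### 3.1. Computational Lower Bounds

Fix $\epsilon\in(0,1/2)$ and $\delta>0$. Both lower bounds assume
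$$s\le d^{1/2-\epsilon},\qquad \theta\le\frac{c\log d}{\sqrt{n\log(dT)}}.\tag{2}$$
For polynomial $T$, the second condition reads $\theta\lesssim\sqrt{\log d/n}$.

**Theorem 3.1 (Bit budget).** There are $c,C>0$ such that, under (2), every algorithm that keeps a fraction $p\in[0,1]$ of the bits satisfies the following.

(a) If $\theta\le c/s$, its risk is at least
$$1-\frac{Cn\theta^2(1+d^\delta p\mathcal R)}{\log d}-o(1).$$

(b) If $\theta\le \dfrac c{s\log d}\wedge\dfrac1{\sqrt n\log^3d}$, its risk is at least
$$1-\frac{Cn\theta^2p\mathcal R}{\log d}-o(1).$$

For the copies of $H$, the case $p=0$ of (a) recovers the lower bound of Jin et al. (2020), with $c/s$ in place of $1/(4s)$. It also gains a factor $\sqrt{\log d}$, which comes from retaining $\log T$ in the tolerance. Our main contribution is the case $p>0$.

**Theorem 3.2 (Memory budget).** There are $c,C>0$ with the following property. Suppose that (2) holds, $n\ge ds^3$, and $\theta\le1/(\sqrt n\log^3d)$. Then every algorithm with memory at most $p^2d^2$, where $0<p\le1$, has risk at least
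$$1-\frac{Cn\theta^2\mathcal D_p}{\log d}-o(1).$$

### 3.2. Computational Upper Bounds

**Theorem 3.3.** Let $k=p\mathcal R$ or $k=\mathcal D_p$. There is an absolute constant $C$ such that, if
$$k\ge C\log d,\qquad C\sqrt{\frac{\log d}{nk}}\le\theta\le\frac1{2s},$$
then a nonadaptive test without oracle queries has risk $o(1)$. For $k=p\mathcal R$, the test reads at most $pd$ coordinates of each sample. For $k=\mathcal D_p$, it has memory at most $p^2d^2\lceil\log_2(n+1)\rceil$.

These tests perform an exhaustive search on the data they retain.

### 3.3. Tradeoffs and Examples

Substituting into the three theorems gives the following.

**Corollary 3.4.** Let $s\le d^{1/2-\epsilon}$.

(i) Fix $\eta>0$, and let $T\le d^\eta$ and $p\mathcal R\le d^{-\delta}$. Every algorithm keeping a fraction $p$ of the bits has risk at least $0.99$ when $\theta\le c(\sqrt{\log d/n}\wedge s^{-1})$.

(ii) For the bit budget, let $k=p\mathcal R$ and assume $nk\ge s^2\log^3d$. For memory $p^2d^2$, let $k=\mathcal D_p$ and assume $n\ge ds^3$. Suppose that $k\ge\log^7d$ and $T\le d^k$, and put
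$$\theta_*=\sqrt{\frac{\log d}{nk}} .$$
Every algorithm within the budget has risk at least $0.99$ when $\theta\le c\theta_*$. The test of Theorem 3.3 has risk $o(1)$ when $C\theta_*\le\theta\le1/(2s)$.

The rate $\sqrt{\log d/n}$ in (i) is attained by $\binom d2$ correlation queries (Jin et al., 2020, Theorem 3.2). At $p=1$, the bit budget in (ii) gives the minimax rate of Cao et al. (2022). The table evaluates $\theta_*^2$ up to constants.

| Structure | $B$ bits per sample | $M$ bits of memory |
|---|---|---|
| $s$-clique, or $s/4$-nearest neighbor graph | $\dfrac{d\log d}{nsB}$ | $\dfrac{d\log d}{ns\sqrt M}$ |
| Any $\Delta$-regular graph | $\dfrac{d\log d}{n\Delta B}$ | $\dfrac{d\log d}{n\Delta\sqrt M}$ |
| $K_{r,s-r}$ with $r\le s/2$ | $\dfrac{d\log d}{nrB}$ | $\dfrac{\log d}n\Big(\dfrac1r\vee\dfrac d{\sqrt{rsM}}\Big)$ |

## 4. Conclusion

In the ranges above, the oracle barrier survives substantial access to the data. Once the budget is large enough to break it, random subsampling of coordinates attains the optimal rate.

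Unlike the theorem of Jin et al. (2020), our bounds require the alternative to contain every placement of $H$. We leave open multiple passes, lower temperatures, the memory threshold for $n<ds^3$, and the precise order of the threshold when $d^{-o(1)}\le p\mathcal R<\log^7d$.

# Appendix

We use the following standard results.

- **(F1)** In a zero-field ferromagnet, spin moments are nonnegative and increase with the couplings (Griffiths, 1967). An even moment is at most the sum, over pairings of its indices, of the products of pair moments (Newman, 1975). With a common coupling $\theta$, a pair moment is at most the sum of $(\tanh\theta)^{\rm length}$ over self-avoiding paths between the two vertices (Fisher, 1967).
- **(F2)** For independent uniform signs and $Q\ge2$, we have $\|\sum_Sa_Sx_S\|_Q^2\le\sum_SQ^{|S|}a_S^2$. This is hypercontractivity (O'Donnell, 2014).
- **(F3)** If $\mathbb E[D\mid X]=0$ and $Q\ge2$, then $\|X+D\|_Q^2\le\|X\|_Q^2+(Q-1)\|D\|_Q^2$ (Rio, 2009).
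- **(F4)** For a uniform sign vector $z$ and a symmetric matrix $V$ with zero diagonal, the Hanson–Wright inequality states
$$\mathbb P(|z^\top Vz|>u)\le2\exp\Big(-c\min\Big\{\frac{u^2}{\|V\|_F^2},\frac u{\|V\|_{\rm op}}\Big\}\Big).$$
Hence $\|z^\top Vz\|_Q\le C(\sqrt Q\|V\|_F+Q\|V\|_{\rm op})$. A uniform $d\times d$ sign matrix satisfies $\mathbb E\|Z\|_{\rm op}^4\le Cd^2$ (Vershynin, 2018).

## A. Proof of Theorems 3.1 and 3.2: Computational Lower Bounds

*Case (a)* refers to Theorem 3.1(a). *Case (b)* refers to Theorems 3.1(b) and 3.2, where we set $\delta=\epsilon$. Thus $b\in\{1,d\}$. Put
$$N=\lceil n/b\rceil,\quad\vartheta=b\theta^2,\quad\gamma=s^2/d\le d^{-2\epsilon},\quad q=\Big\lceil\frac{20}{\epsilon\wedge\delta}\Big\rceil,\quad\ell_1=4\lceil\log d\rceil .$$
The assumptions imply the following:

- In all cases, $N\vartheta\le2n\theta^2\le2c^2\log d$ and $\sqrt\vartheta\,s\le c$.
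- In case (b), $N\vartheta\le2\log^{-6}d$ and $\sqrt\vartheta\,s\le c/\log d$.
- When $b=d$, $\vartheta s^3\le1$.

Norms and expectations are under the null unless stated otherwise.

A *partial placement* is an injection $\sigma:U\to[d]$ with $U\subseteq[s]$, and its size is $|\sigma|=|U|$. There are at most $d^{2\ell}$ partial placements of size $\ell$. For a function $g$ of $\pi$, let $g_\sigma$ be its average over all $\pi$ extending $\sigma$.

A finite measure $\nu$ on injections is *$K$-spread up to size $m$* if
$$\nu(\pi\supset\sigma)\le(K/d)^{|\sigma|}\qquad\text{whenever }1\le|\sigma|\le m .$$
Its total mass $|\nu|$ is then at most $K$.

Section A.2 shows that a message is uninformative on average over any spread measure. Section A.3 shows that uninformative messages keep the posterior spread. Section A.4 deals with the oracle.

### A.1. The Likelihood Ratio

For $A\subseteq[s]$, let $c_A=\mathbb E_\pi x_{\pi A}$. This does not depend on $\pi$, and it vanishes when $|A|$ is odd. Put $\beta=8\theta^2\mathcal R$.

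**Lemma A.1.** Suppose $\theta s\le1/2$. For $u\ne v$, $U\subseteq[s]$ and $j\ge1$,
$$c_{uv}\le2\theta,\qquad c_A^2\le|A|!\,(2\theta)^{|A|},\qquad\sum_{u\in U}\sum_{v\in U\setminus u}c_{uv}^2\le\beta|U|,\qquad\sum_{A\subseteq U,\,|A|=2j}c_A^2\le(\beta|U|)^j .$$
If $uv\notin E$, then $c_{uv}\le2\theta^2s$.

*Proof.* By (F1), $c_{uv}\le\sum_{l\ge1}\theta^l(\mathbf G^l)_{uv}$. Since $(\mathbf G^l)_{uv}\le s^{l-1}$, both bounds on $c_{uv}$ follow.

The $U\times U$ block of $\mathbf G$ has Frobenius norm at most $\sqrt{2\mathcal R|U|}$. For $l\ge2$, each row of $\mathbf G^l$ has norm at most $s^{l-2}\|\mathbf G\|_F\sqrt s\le s^{l-1}\sqrt{2\mathcal R}$. Summing over $l$ gives the third inequality.

For $|A|=2j$, (F1) and Cauchy–Schwarz give
$$c_A^2\le(2j-1)!!\sum_{\text{pairings}}\prod c_{uv}^2 .$$
As $((2j-1)!!)^2\le(2j)!$, this proves the second inequality. Summing over ordered $2j$-tuples of distinct elements of $U$ and dividing by $(2j)!$ proves the fourth. ∎

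For a batch $Z=(x^1,\dots,x^b)$ and a partial placement $\sigma:U\to[d]$, define
$$L_\sigma(Z)=\prod_{l=1}^b\sum_{A\subseteq U}c_Ax^l_{\sigma A}=\sum_{\mathbf A}c_{\mathbf A}Z_{\sigma\mathbf A}.$$
Here $\mathbf A=(A_1,\dots,A_b)$, $c_{\mathbf A}=\prod_lc_{A_l}$, and $Z_{\sigma\mathbf A}$ is the corresponding monomial, of degree $|\mathbf A|=\sum_l|A_l|$. In particular, $L_\pi$ is the likelihood ratio of a batch.

Let $\ell=|U|$, and let $Q\ge2$ satisfy $Q\sqrt\vartheta\,s\le1/8$. Lemma A.1 gives
$$\sum_{\varnothing\ne A\subseteq U}Q^{|A|}c_A^2\le\sum_{j\ge1}(2Q\theta\ell)^{2j}\le8Q^2\theta^2\ell^2\le\frac1{8b}.$$
The terms whose set $A$ contains a fixed vertex $u$ sum to at most $\sum_j2j\,\ell^{2j-1}(2Q\theta)^{2j}\le CQ^2\theta^2\ell$. Taking products over the batch and using (F2), we get
$$\|L_\sigma-1\|_Q\le4Q\sqrt\vartheta\,\ell,\qquad\sum_{\mathbf A:\ u\in\bigcup_lA_l\subseteq U}Q^{|\mathbf A|}c_{\mathbf A}^2\le CQ^2\vartheta\ell.\tag{3}$$
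We use constant $Q$ in case (a), and $Q\le\log d$ in case (b). The condition on $Q$ therefore holds when $c$ is small.

The next lemma shows that vertices outside a partial placement contribute little.

**Lemma A.2.** Let $Q$ be as above, let $|\sigma|=\ell\ge0$, and let $g$ be a random function of $\pi$ independent of $Z$. Suppose that $\|g_{\sigma'}\|_Q^2\le\mu J^i$ for every extension $\sigma'$ of $\sigma$ by $i\ge1$ vertices, where $J\le d^\epsilon$. Let $\eta_\sigma$ be the average of $g(\pi)(L_\pi-L_\sigma)(Z)$ over $\pi\supset\sigma$. Then $\mathbb E[\eta_\sigma\mid g]=0$ and
$$\|\eta_\sigma\|_Q^2\le CQ^2d^{-\epsilon}\vartheta(\ell+1)\mu .$$

*Proof.* Every monomial in $L_\pi-L_\sigma$ is nonconstant, so the conditional mean is zero. Group these monomials by the nonempty set $I=\bigcup_lA_l\setminus U$, and let $i=|I|$. The contribution of $I$ to $\eta_\sigma$ is the average of
$$g_{\sigma'}\sum_{\mathbf A:\ \bigcup_lA_l\setminus U=I}c_{\mathbf A}Z_{\sigma'\mathbf A}$$
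over the extensions $\sigma'$ of $\sigma$ to $U\cup I$. There are at least $(d/2)^i$ such extensions. A monomial determines the set $\sigma'(I)$, so it occurs for at most $i!$ of them.

Apply (F2) conditionally on $g$, then Cauchy–Schwarz to each coefficient, and then the triangle inequality in $L^{Q/2}$. By (3), the contribution of $I$ has squared $L^Q$ norm at most
$$i!\,(2/d)^i\mu J^i\cdot CQ^2\vartheta(\ell+i).$$
There are at most $s^i/i!$ sets $I$ of size $i$. Hence
$$\|\eta_\sigma\|_Q\le CQ\sqrt{\mu\vartheta}\sum_{i\ge1}\sqrt{(\ell+i)(2\gamma J)^i/i!}\,.$$
The claim follows from $\gamma J\le d^{-\epsilon}$. ∎

### A.2. The Information in One Message

Fix a map $h$ from batches to $\{0,1\}^B$ with $B\ge1$. Let $\mathsf P$ be the null conditional expectation given $h(Z)$. In this subsection we use the following conventions:

- If $b=1$, put $p=B/d$ and $k=p\mathcal R$.
- If $b=d$, assume $B\le p^2d^2$ with $p\le 1$, and put $k=\mathcal D_p+1$.

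By (1), $p\mathcal R\le2k$ in both settings.

The functions $\chi_S=b^{-1/2}\sum_lx^l_S$, for nonempty $S\subseteq[d]$, are orthonormal. Let $\Gamma_{S,S'}=\langle\mathsf P\chi_S,\mathsf P\chi_{S'}\rangle$, and let $\Gamma^{(j)}$ be the block of $\Gamma$ indexed by sets of size $2j$. Since $0\preceq\Gamma^{(j)}\preceq I$, we have $\|\Gamma^{(j)}\|_F^2\le\operatorname{tr}\Gamma^{(j)}$. Write
$$\omega_{aa'}=\|\mathsf P\chi_{\{a,a'\}}\|_2^2\le1,\qquad\omega_{aa}=0,\qquad\deg(a)=\sum_{a'}\omega_{aa'} .$$

**Lemma A.3.** If $b=1$, then $(2j)!\operatorname{tr}\Gamma^{(j)}\le(8jB)^{2j}$ for all $j\ge 1$, and $\deg(a)\le4B$. If $b=d$, then $\operatorname{tr}\Gamma^{(1)}\le CB$.

*Proof.* Let $P_y$ be the probability of the message $y$.

For $b=1$ we use the standard level-$D$ argument. Consider a family of distinct monomials of degree $D$ in independent signs. The Euclidean norm of their conditional means given $y$ equals $\mathbb E[F\mid y]$ for some unit vector $F$ in their span. By Hölder and (F2), this is at most $P_y^{-1/Q}Q^{D/2}$. The mean of its square is therefore at most
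$$Q^D\sum_yP_y^{1-2/Q}\le Q^D2^{2B/Q}.$$
With $Q=2(1\vee B/D)$, this is at most $(4(1\vee B/D))^D$. Taking $D=2j$ bounds the trace. Taking $D=1$ for the independent signs $(x_ax_{a'})_{a'\ne a}$ bounds $\deg(a)$.

For $b=d$, regard $Z$ as a matrix whose rows are the samples. Put
$$\mathbf M=(Z^\top Z-dI)/\sqrt d,\qquad V_y=\mathbb E[\mathbf M\mid y],\qquad Q_y=2+\log(1/P_y).$$
For fixed $y$, Hölder and (F4) give
$$\|V_y\|_F^2\le e\,\|\langle V_y,\mathbf M\rangle\|_{Q_y}\le C\big(\sqrt{Q_y}\,\|V_y\|_F+Q_y\|V_y\|_{\rm op}/\sqrt d\big).$$
Thus $\|V_y\|_F^2\le CQ_y(1+\|V_y\|_{\rm op}/\sqrt d)$. For $Y=h(Z)$ we have $\mathbb P(\log(1/P_Y)>B+u)\le e^{-u}$, so $\mathbb EQ_Y^2\le CB^2$. Also $\mathbb E\|V_Y\|_{\rm op}^2\le\mathbb E\|\mathbf M\|_{\rm op}^2\le Cd$. By Cauchy–Schwarz, $2\operatorname{tr}\Gamma^{(1)}=\mathbb E\|V_Y\|_F^2\le CB$. ∎

We next bound the information about all subsets of the hidden vertices simultaneously.

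**Lemma A.4.** There are nonnegative functions $W_u(\pi)$, $u\in[s]$, and $\Xi(\pi)$ such that for all $\pi$ and $U$,
$$\|\mathsf P(L_{\pi|U}-1)\|_2^2\le C\vartheta\Big(\sum_{u\in U}W_u(\pi)+|U|\,\Xi(\pi)\Big).\tag{4}$$
Moreover, if $\nu$ is $K$-spread up to size $\ell_1$ with $1\le K\le d^\epsilon$, and $1\le m\le\lceil\log d\rceil$ is an integer, then
$$\int\Xi\,d\nu\le CK^2k,\qquad\int W_u\,d\nu\le CK^2k,\qquad\int\max_u(W_u-m)_+\,d\nu\le Cs^{1/m}K^2k.\tag{5}$$

*Proof.* Put $\ell=|U|$ and $\phi_j=\sum_{A\subseteq U,|A|=2j}c_A\chi_{\pi A}$. Say that $(A,A')$ has type $(j,i)$ if $|A|=|A'|=2j$ and $|A'\setminus A|=i$. Then $\|\mathsf P\phi_j\|_2^2\le\sum_{i=0}^{2j}O_{j,i}$, where
$$O_{j,i}=\sum_{A,A'\subseteq U\text{ of type }(j,i)}c_Ac_{A'}|\Gamma_{\pi A,\pi A'}| .$$

*Step 1: all types except $(1,0)$.* Let $j\le\lceil\log d\rceil$, with $j=1$ if $b=d$. Define
$$D_{j,i}(\pi)^2=\sum_{A,A'\subseteq[s]\text{ of type }(j,i)}c_{A'}^2\,\Gamma_{\pi A,\pi A'}^2 ,$$
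which does not depend on $U$. Each $A$ has at most $4^j\ell^i$ partners $A'$ inside $U$. Since $i+j\ge2$, Cauchy–Schwarz and Lemma A.1 give
$$O_{j,i}\le\big(4^j\ell^i(\beta\ell)^j\big)^{1/2}D_{j,i}\le\ell\cdot2^j\beta^{j/2}s^{(i+j)/2-1}D_{j,i}.$$

Each $A'$ has at most $\binom{2j}is^i/i!$ partners $A$ inside $[s]$. Each pair of image sets arises from at most $i!^2(2j-i)!$ placements of $A\cup A'$. The product of these two counts is $(2j)!\,s^i$. As $|A\cup A'|=2j+i\le\ell_1$, spreadness and Lemma A.3 give
$$\int D_{j,i}^2\,d\nu\le(\beta s)^j\,(2j)!\,s^i\Big(\frac Kd\Big)^{2j+i}\|\Gamma^{(j)}\|_F^2\le(\beta s)^j\Big(\frac{Ks}d\Big)^i(CjKp)^{2j}.$$
Using $|\nu|\le K$, we can therefore write
$$O_{j,i}\le\ell\beta(\beta s)^{j-1}\Xi_{j,i}(\pi),\qquad\int\Xi_{j,i}\,d\nu\le K(CjKp)^j(K\gamma)^{i/2},\tag{6}$$
where $\Xi_{j,i}$ is a multiple of $D_{j,i}$ that depends on neither $U$ nor $\nu$. We include $\mathcal R(\Xi_{1,1}+\Xi_{1,2})$ as a summand of $\Xi$. Its integral is at most $CK^2k$.

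*Step 2: higher orders.* Suppose $b=1$, so that $L_{\pi|U}-1=\sum_j\phi_j$. For $2\le j\le\lceil\log d\rceil$, put $\Xi_j=1\wedge\sum_i\Xi_{j,i}$. For larger $j$, put $\Xi_j=1$. By (6) and $\|\phi_j\|_2^2\le(\beta\ell)^j$,
$$\|\mathsf P\phi_j\|_2^2\le\ell\beta(\beta s)^{j-1}\Xi_j .$$
For $j\le\lceil\log d\rceil$, the bound $K\gamma\le d^{-\epsilon}$ gives
$$\int\Xi_j\,d\nu\le K\big(1\wedge(CjKp)^j\big)\le CjK^2p .$$
Now $\|\sum_j\mathsf P\phi_j\|_2^2\le\sum_j2^j\|\mathsf P\phi_j\|_2^2$ and $\beta s\le1/16$. So the orders $j\ge2$ are covered by adding $\mathcal R\sum_{j\ge2}8^{-j}\Xi_j$ to $\Xi$. Since $p\ge1/d$, its integral is at most $CK^2k$.

Suppose instead $b=d$. By Parseval and Lemma A.1,
$$\|L_{\pi|U}-1-\sqrt b\,\phi_1\|_2^2\le C(b\theta^2\ell^2)^2+Cb\theta^4\ell^4\le C\vartheta\ell ,$$
where we used $\vartheta s^3\le1$. The non-edges contribute at most $4\theta^4s^3\ell\le4\theta^2\ell$ to $O_{1,0}$. Both terms are covered by adding $1$ to $\Xi$, which is allowed because $k\ge1$.

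*Step 3: the diagonal term.* It remains to bound
$$O_{1,0}=\sum_{\{u,v\}\subseteq U}c_{uv}^2\,\omega_{\pi u,\pi v},$$
restricted to edges when $b=d$. We construct functions $\varphi_{uv}:[d]^2\to[0,1]$, for $u\ne v$, such that
$$c_{uv}^2\omega_{aa'}\le4\theta^2\big(\varphi_{uv}(a,a')+\varphi_{vu}(a',a)\big),\qquad\sum_{v,a'}\varphi_{uv}(a,a')\le Ckd.\tag{7}$$
The first inequality is required for the pairs $\{u,v\}$ under consideration, and the second for all $u$ and $a$.

Let $b=1$. By Lemma A.1, every nonempty $U$ contains a vertex $u$ with $\sum_{v\in U\setminus u}c_{uv}^2\le\beta$. Removing such vertices one at a time yields an order on $[s]$ with $\sum_{v\prec u}c_{uv}^2\le\beta$ for every $u$. Take
$$\varphi_{uv}(a,a')=\mathbf 1\{v\prec u\}\,c_{uv}^2\,\omega_{aa'}/(4\theta^2).$$
Then (7) follows from $\deg(a)\le4B$.

Let $b=d$. For $z\in[p,1]$, the definition of $\mathcal D_p$ implies
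$$e(V_1,V_2)\le2\mathcal D_p\big(|V_1|/z+z|V_2|/p^2\big).$$
So for any nonempty $V_1,V_2$, either some $u\in V_1$ has at most $4\mathcal D_p/z$ neighbors in $V_2$, or some $v\in V_2$ has at most $4\mathcal D_pz/p^2$ neighbors in $V_1$. Start from $V_1=V_2=[s]$ and remove such vertices one at a time. This splits the ordered adjacent pairs into two classes:

- In $E_1(z)$, each vertex is the first entry of at most $4\mathcal D_p/z$ pairs.
- In $E_2(z)$, each vertex is the second entry of at most $4\mathcal D_pz/p^2$ pairs.

Put $z_a=p\vee(\deg(a)/d)$. Set $\varphi_{uv}(a,a')=\omega_{aa'}$ if either
$$z_a\ge z_{a'}\text{ and }(u,v)\in E_1(z_a),\qquad\text{or}\qquad z_{a'}\ge z_a\text{ and }(v,u)\in E_2(z_{a'}),$$
and set it to zero otherwise. The first part of (7) then holds for every edge. For the second part,
$$\sum_{v,a'}\varphi_{uv}(a,a')\le\frac{4\mathcal D_p\deg(a)}{z_a}+\frac{4\mathcal D_p}{p^2}\sum_{a':\,z_{a'}\ge z_a}z_{a'}\omega_{aa'} .$$
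The first term is at most $4\mathcal D_pd$. In the last sum, indices with $z_{a'}>p$ contribute at most $\sum_{a'}\deg(a')/d\le Cp^2d$, by Lemma A.3. Indices with $z_{a'}=p$ occur only when $\deg(a)\le pd$, and they contribute at most $p^2d$. This proves (7).

In both settings define $W_u(\pi)=\sum_{v\ne u}\varphi_{uv}(\pi u,\pi v)$. Then (4) holds. Since the summands lie in $[0,1]$,
$$(W_u-m+1)_+^m\le\sum_{v_1,\dots,v_m\text{ distinct}}\ \prod_{l=1}^m\varphi_{uv_l}(\pi u,\pi v_l).$$
By spreadness and (7), the right side has integral at most
$$(K/d)^{m+1}\,d\,(Ckd)^m=K(CKk)^m .$$
The case $m=1$ is the second bound in (5). Summing over $u$ and applying Hölder with $|\nu|\le K$ gives the third. ∎

With $F_\sigma=\mathsf P(L_\sigma-1)$, define the *cost* of the message map at $\pi$ by
$$\alpha(\pi)=\max_{U\ne\varnothing}\frac{v(\pi|U)}{|U|},\qquad\text{where}\quad v(\sigma)=\mathbb E\big[F_\sigma^2+|F_\sigma|^q\big].$$
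A message of length zero has cost zero.

**Lemma A.5.** In case (a), if $\nu$ is $d^{6/q}$-spread up to size $\ell_1$, then $\int\alpha\,d\nu\le C\vartheta(|\nu|+d^\delta k)$. In case (b), if $\nu$ is $e^6$-spread up to size $\ell_1$, then $\int\alpha\,d\nu\le C\vartheta(\log d+k)$.

*Proof.* Let $\ell=|\sigma|$ and $y=4Q\sqrt\vartheta\,\ell$, so that $\|F_\sigma\|_Q\le y$ by (3).

In case (a), take $Q=q+q^2$, and take $c$ small enough that $y\le\ell/s$. Splitting according to whether $|F_\sigma|\le d^{1/q^2}y$ gives
$$\mathbb E|F_\sigma|^q\le d^{1/q}y^{q-2}\,\mathbb EF_\sigma^2+y^q/d\le d^{1/q}(\ell/s)\,\mathbb EF_\sigma^2+\vartheta\ell .$$
By (4),
$$\alpha\le C\vartheta\Big(1+\max_uW_u+d^{1/q}\Big(\frac1s\sum_uW_u+\Xi\Big)\Big).$$
Apply (5) with $m=q$, and note that $d^{1/q}K^2=d^{13/q}\le d^\delta$.

In case (b), take $Q=\log d$, so that $y\le1/e$. Then $|F_\sigma|^q\le F_\sigma^2+|F_\sigma|^Q$ and $\mathbb E|F_\sigma|^Q\le e^2y^2/d\le\vartheta\ell$. Hence $\alpha\le C\vartheta(1+\max_uW_u+\Xi)$. Apply (5) with $m=\lceil\log d\rceil$. ∎

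### A.3. The Truncated Posterior Stays Spread

Fix the algorithm's randomness. In the *reference run*, every oracle query $f$ is answered by $\mathbb E_0f$. Let $\mathcal F_t$ be generated by the first $t$ messages of this run. The objects $\mathsf P_t,v_t,\alpha_t,k_t$ attached to $h_t$ are $\mathcal F_{t-1}$-measurable. The likelihood ratio of the first $t$ messages is
$$\Lambda_t(\pi)=\prod_{i\le t}(\mathsf P_iL_\pi)(Y_i).$$

For a constant $\lambda\ge1$ chosen below, define
$$\kappa_t(\pi)=\lambda\sum_{i\le t}(\alpha_i(\pi)+\vartheta),\qquad w_t(\pi)=\mathbf 1\{\kappa_t(\pi)\le q^{-1}\log d\}.$$
Thus $w_t$ discards a placement once its accumulated cost is too large. Both $\kappa_t$ and $w_t$ are $\mathcal F_{t-1}$-measurable.

Let $\nu_t$ be the measure with density $w_t\Lambda_t$ with respect to the uniform prior on injections. Put $r_\sigma(t)=(w_t\Lambda_t)_\sigma$. Then
$$\nu_t(\pi\supset\sigma)\le(2/d)^{|\sigma|}r_\sigma(t),\qquad|\nu_t|=r_\varnothing(t),\qquad\mathbb E|\nu_t|\le1 .$$

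**Lemma A.6.** With null probability at least $1-2/d$, for all $t\le N$,
$$r_\sigma(t)\le d^{5|\sigma|/q}\qquad\text{for all }\sigma\ne\varnothing,\tag{8}$$
and in case (b) also
$$r_\sigma(t)\le e^{5|\sigma|}\qquad\text{for }1\le|\sigma|\le\ell_1.\tag{9}$$
On this event, $\nu_t$ is $d^{6/q}$-spread at all sizes. In case (b) it is also $e^6$-spread up to size $\ell_1$.

*Proof of (8).* For $|\sigma|=\ell\ge1$, consider the discounted ratio
$$\tilde r_\sigma(t)=(w_t\Lambda_te^{-\ell\kappa_t})_\sigma .$$
It satisfies $r_\sigma(t)\le d^{\ell/q}\tilde r_\sigma(t)$. We show by induction on $t$ that $\|\tilde r_\sigma(t)\|_q\le1$ for all nonempty $\sigma$. At $t=0$ all these ratios equal one.

Put $g=w_t\Lambda_{t-1}e^{-\ell\kappa_t}$, which is $\mathcal F_{t-1}$-measurable. Then
$$\tilde r_\sigma(t)=g_\sigma+g_\sigma\mathsf P_t(L_\sigma-1)+\mathsf P_t\eta_\sigma,\tag{10}$$
and the last two terms have conditional mean zero. Every $\pi\supset\sigma$ has $\ell\alpha_t(\pi)\ge v_t(\sigma)$, so
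$$g_\sigma\le\tilde r_\sigma(t-1)\,e^{-\lambda v_t(\sigma)-\lambda\ell\vartheta}.\tag{11}$$
An extension $\sigma'$ by $i$ vertices has $g_{\sigma'}\le d^{i/q}\tilde r_{\sigma'}(t-1)$. By the induction hypothesis, Lemma A.2 applies with $\mu=1$ and $J=d^{2/q}$. It gives $\|\eta_\sigma\|_q^2\le Cd^{-\epsilon}\ell\vartheta$.

For $x\ge0$ and real $y$,
$$|x+y|^q\le x^q+qx^{q-1}y+C(x^{q-2}y^2+|y|^q).$$
Applying this to (10), we find a constant $C_1\ge1$ depending only on $q$ such that
$$\mathbb E[\tilde r_\sigma(t)^q\mid\mathcal F_{t-1}]\le g_\sigma^q\big(1+C_1v_t(\sigma)\big)+\mathcal E_t,\qquad\mathcal E_t=C_1\mathbb E\big[g_\sigma^{q-2}\eta_\sigma^2+|\eta_\sigma|^q\mid\mathcal F_{t-1}\big].$$
Choose $\lambda=C_1$. By (11), the first term is at most $e^{-\ell\vartheta}\tilde r_\sigma(t-1)^q$. By Hölder, $\mathbb E\mathcal E_t\le Cd^{-\epsilon}\ell\vartheta$. Since $\ell\vartheta\le1$, we have $e^{-\ell\vartheta}+Cd^{-\epsilon}\ell\vartheta\le1$, which completes the induction.

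It also follows that
$$\tilde r_\sigma(t)^q+\mathbb E\Big[\sum_{t<i\le N}\mathcal E_i\,\Big|\,\mathcal F_t\Big]$$
is a nonnegative supermartingale. Its initial value is at most $1+Cd^{-\epsilon}\ell N\vartheta\le2\ell$. By the maximal inequality, $\max_t\tilde r_\sigma(t)^q$ exceeds $d^{4\ell}$ with probability at most $2\ell d^{-4\ell}$. Hence (8) fails with probability at most $\sum_{\ell\ge1}2\ell d^{-2\ell}\le1/d$.

*Proof of (9).* Let $\tau_0$ be the first time that (8) fails, and put $Q=\log d$. At step $t$ we now take $g=\mathbf 1\{t\le\tau_0\}w_t\Lambda_{t-1}$. Define
$$D_\sigma(t)=g_\sigma\mathsf P_t(L_\sigma-1)+\mathsf P_t\eta_\sigma,\qquad M_\sigma(t)=1+\sum_{i\le t}D_\sigma(i).$$
Then $M_\sigma$ is a martingale. Since $g_\sigma\le r_\sigma(t-1)$, we have $r_\sigma(t)\le M_\sigma(t)$ for $t\le\tau_0$.

Put $J=d^{20/q}$ and $y_\ell=J^{(\ell-\ell_1)_+}$, so that $y_{\ell+i}\le J^iy_\ell$. Let
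$$\Omega=\max_{\sigma\ne\varnothing,\ t\le N}\frac{\|r_\sigma(t)\mathbf 1\{t<\tau_0\}\|_Q^2}{y_{|\sigma|}}<\infty .$$
For $\ell=|\sigma|\ge2\ell_1$, the ratio in this maximum is at most $d^{10\ell/q}/y_\ell\le1$.

For $\ell<2\ell_1$, use (3) and Lemma A.2 with $\mu=\Omega y_\ell$. They give $\|D_\sigma(t)\|_Q^2\le CQ^2\vartheta\ell_1^2\Omega y_\ell$. Since $N\vartheta\le2\log^{-6}d$, (F3) yields
$$\|M_\sigma(t)\|_Q^2\le1+CQ^3\ell_1^2N\vartheta\,\Omega y_\ell\le1+\Omega y_\ell/2 .$$
Thus $\Omega\le1+\Omega/2$, so $\Omega\le2$.

For $\ell\le\ell_1$ we obtain $\|M_\sigma(N)\|_Q^2\le2$. Doob's inequality gives
$$\mathbb P\Big(\max_tM_\sigma(t)>e^{5\ell}\Big)\le2^{Q/2}d^{-5\ell}\le d^{-4\ell}.$$
A union bound over $\sigma$ adds at most $1/d$ to the failure probability. ∎

We now show that the truncation discards little mass. Let $\mathcal L$ denote
$$\frac{n\theta^2(1+d^\delta p\mathcal R)}{\log d},\qquad\frac{n\theta^2p\mathcal R}{\log d},\qquad\frac{n\theta^2\mathcal D_p}{\log d}$$
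in Theorems 3.1(a), 3.1(b) and 3.2 respectively. Here $p$ is again the overall budget.

**Lemma A.7.** $\mathbb E(1-|\nu_N|)_+\le C\mathcal L+o(1)$.

*Proof.* Let $\tau$ be the first time that (8) fails, or in case (b) that (8) or (9) fails. With $g=\mathbf 1\{t\le\tau\}w_t\Lambda_{t-1}$, we have for $t\le\tau$
$$|\nu_t|=|\nu_{t-1}|-\big((w_{t-1}-w_t)\Lambda_{t-1}\big)_\varnothing+\mathsf P_t\eta_\varnothing .$$
The terms $\mathsf P_t\eta_\varnothing$ are martingale differences. By (8) and Lemma A.2 with $Q=2$, $\mu=1$ and $J=d^{10/q}$, their sum has second moment at most $Cd^{-\epsilon}N\vartheta=o(1)$.

Next consider the subtracted terms, summed up to time $\tau\wedge N$. Their null expectation is the probability that $w_{\tau\wedge N}(\pi)=0$ when $\pi$ is uniform and the samples come from $\mathbb P_\pi$. On that event,
$$\sum_{t\le\tau\wedge N}w_{t-1}(\pi)(\alpha_t(\pi)+\vartheta)>\frac{\log d}{q\lambda}.$$
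By Markov's inequality and a change of measure, this probability is at most
$$\frac{q\lambda}{\log d}\,\mathbb E\sum_{t\le\tau\wedge N}\int(\alpha_t+\vartheta)\,d\nu_{t-1}.$$

Lemma A.5 applies to $\nu_{t-1}$ whenever $t\le\tau$. Under the bit budget, $\sum_tk_t\le np\mathcal R$. Under the memory budget, $k_t=\mathcal D_p+1$. Together with $\mathbb E|\nu_{t-1}|\le1$, these bound the last display by $C\mathcal L$ in case (a). In case (b) the bound is $C\mathcal L+CN\vartheta=C\mathcal L+o(1)$. Finally, $\mathbb P_0(\tau\le N)\le2/d$ by Lemma A.6. ∎

### A.4. Oracle Queries

Say that a query $f$ *exposes* $\pi$ if $|\mathbb E_\pi f-\mathbb E_0f|$ exceeds the tolerance under $\mathbb P_\pi$. The following lemma adapts the overlap argument of Fan et al. (2018) and Jin et al. (2020) to spread measures.

**Lemma A.8.** If $\nu$ is $d^\epsilon$-spread at all sizes, then any query exposes a set of $\nu$-mass at most $4d^{-\epsilon/2}/T$.

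*Proof.* Put $\zeta=d^\epsilon$. Fix $\pi$, and let $O$ be the number of vertices shared by the images of $\pi$ and $\pi'$. For $j\ge1$, spreadness gives
$$\nu(\pi':O\ge j)\le(s^2\zeta/d)^j\le\zeta^{-j}.$$
By Parseval and Lemma A.1,
$$\mathbb E_0\Big[\frac{d\mathbb P_\pi}{d\mathbb P_0}\frac{d\mathbb P_{\pi'}}{d\mathbb P_0}\Big]-1\le\sum_{j\ge1}(2\theta O)^{2j}\le8\theta^2O^2 .$$
Take any measure $\nu'\le\nu$ of mass $m_0=\zeta^{-1/2}/T$, and let $\bar{\mathbb P}=m_0^{-1}\int\mathbb P_\pi\,d\nu'$. Then
$$\chi^2(\bar{\mathbb P}\,\|\,\mathbb P_0)\le16\theta^2\sum_{j\ge1}j\,\big(1\wedge T\zeta^{1/2-j}\big).$$
The sum is at most $C\zeta^{-1/4}$ if $T\le\zeta^{1/4}$, and at most $C(\log T/\log d)^2$ otherwise. In either case it is at most $C\log(eT)\log(dT)/\log^2d$.

By (2), the divergence is therefore at most $Cc^2/n'$. It is also at most $8\theta^2s^2\le8c^2$. So for small $c$, all such mixtures have divergence at most a number $\upsilon^2$ with $(4n'+1)\upsilon^2<1$.

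Put $f_0=f-\mathbb E_0f$ and $V=\mathbb E_0f_0^2$. Suppose that the placements for which $\mathbb E_\pi f_0$ exceeds the tolerance have mass at least $2m_0$. Let $\Delta>0$ be a median of $\mathbb E_\pi f_0$ on this set. Within the set, choose measures $\nu_-,\nu_+\le\nu$ of mass $m_0$ on which $\mathbb E_\pi f_0\le\Delta$ and $\mathbb E_\pi f_0\ge\Delta$ respectively.

Cauchy–Schwarz for the mixture over $\nu_+$ gives $\Delta\le\upsilon\sqrt V$. On the support of $\nu_-$, the definition of the tolerance gives $\|f_0\|_\infty\le3n'\Delta$ and $\mathbb E_\pi f_0^2\le(n'+1)\Delta^2$. Cauchy–Schwarz for the mixture over $\nu_-$ then yields
$$V\le(n'+1)\Delta^2+\upsilon\|f_0\|_\infty\sqrt V\le(4n'+1)\upsilon^2V<V .$$
This is a contradiction. Applying the same argument to $-f$ completes the proof. ∎

### A.5. Completing the Proof

Let the oracle return $\mathbb E_0f$ whenever this answer is valid, and the true mean otherwise. Under the null, the actual run is the reference run. Under $\mathbb P_\pi$, the two runs agree on the same samples unless a query of the reference run exposes $\pi$.

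The queries and the output $\psi$ of the reference run are $\mathcal F_N$-measurable. Let $\mathcal U$ be the set of placements that none of these queries exposes. The sum of the null error and the alternative error, averaged over a uniform $\pi$, is at least
$$\mathbb E\big[\psi+(1-\psi)\nu_N(\mathcal U)\big]\ge\mathbb E\big[1\wedge\nu_N(\mathcal U)\big].$$
On the event of Lemma A.6, Lemma A.8 gives $\nu_N(\mathcal U)\ge|\nu_N|-4d^{-\epsilon/2}$. By Lemma A.7, the last display is at least $1-C\mathcal L-o(1)$.

The oracle does not depend on the algorithm's randomness, so we may average over that randomness. The maximum over $\pi$ is at least the average, and Theorems 3.1 and 3.2 follow. ∎

## B. Proof of Theorem 3.3: Computational Upper Bounds

*Choosing the sampling rates.* We first find vertex sets $V_1,V_2$ and rates $p_1,p_2\in(0,1]$ such that, with $e_*=e(V_1,V_2)$,
$$p_1p_2=p^2,\qquad p_2e_*/|V_1|\ge k,\qquad p_1e_*/|V_2|\ge k.\tag{12}$$
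For $k=p\mathcal R$, let $V_1=V_2$ attain $\mathcal R$, and take $p_1=p_2=p$.

For $k=\mathcal D_p$, let $V_1,V_2$ attain $\mathcal D_p$, with $|V_1|\le|V_2|$. Take $p_1=1\wedge p\sqrt{|V_2|/|V_1|}$ and $p_2=p^2/p_1$. Both ratios in (12) are then at least
$$\frac{e_*}{|V_2|}\wedge\frac{pe_*}{\sqrt{|V_1||V_2|}}\ge\mathcal D_p .$$

*The test.* Place each coordinate independently in $I_1$ with probability $p_1/4$, in $I_2$ with probability $p_2/4$, and in neither set otherwise. By (12), $p_id\ge k$ for $i=1,2$. A Chernoff bound gives $|I_i|\le p_id/2$ with probability $1-o(1)$. If this fails, the test outputs $0$ without reading any data.

Otherwise it computes $\hat c_{aa'}=n^{-1}\sum_{l=1}^nx^l_ax^l_{a'}$ for all $a\in I_1$ and $a'\in I_2$. This takes at most $p^2d^2$ counters with $n+1$ values each. When $p_1=p_2=p$, it reads at most $pd$ coordinates of each sample.

For a nonempty partial placement $\sigma$, let $G_\sigma$ be the set of images of edges of $H$ that have one end in $I_1$ and the other in $I_2$. Call $\sigma$ *dense* if $|G_\sigma|\ge k|\sigma|/64$. The test rejects if some dense $\sigma$ satisfies
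$$\sum_{aa'\in G_\sigma}\hat c_{aa'}\ge\theta|G_\sigma|/4.\tag{13}$$

*Under the null.* The adjacency matrix of $G_\sigma$ has operator norm at most $s\le1/\theta$. By (F4), a given dense $\sigma$ satisfies (13) with probability at most $2\exp(-cn\theta^2|G_\sigma|)$. This is at most $d^{-4|\sigma|}$ when the constant in the theorem is large. A union bound gives error $o(1)$.

*Under $\mathbb P_\pi$.* Repeatedly delete from $V_i$, for $i=1,2$, any vertex with fewer than $e_*/(4|V_i|)$ neighbors remaining on the other side. The thresholds use the original sizes. At most $e_*/2$ ordered pairs are lost, so nonempty sets $V_1',V_2'$ remain.

By (12), each vertex of $V_1'$ has in expectation at least $k/16$ neighbors in $V_2'\cap\pi^{-1}(I_2)$, and the same holds with the sides exchanged. Since $k\ge C\log d$, all these counts are at least $k/32$ with probability $1-o(1)$. On that event, the restriction $\sigma$ of $\pi$ to
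$$\big(V_1'\cap\pi^{-1}(I_1)\big)\cup\big(V_2'\cap\pi^{-1}(I_2)\big)$$
is nonempty and dense.

By (F1), the left side of (13) for this $\sigma$ has mean at least $|G_\sigma|\tanh\theta\ge\theta|G_\sigma|/2$. Let $\mathbf G_\sigma$ be the adjacency matrix of $G_\sigma$, and let $\Sigma$ be the covariance matrix of $\mathbb P_\pi$. Lemma A.1 gives $\|\Sigma\|_{\rm op}\le1+2\theta s\le2$. By the pairing bound in (F1), the variance of the left side of (13) is at most
$$\frac1{2n}\operatorname{tr}(\mathbf G_\sigma\Sigma\,\mathbf G_\sigma\Sigma)\le\frac{4|G_\sigma|}n .$$
By Chebyshev's inequality, (13) fails with probability at most $64/(n\theta^2|G_\sigma|)=O(1/\log d)$. The risk is therefore $o(1)$. ∎
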